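# Identification of radial distribution network topology from voltage magnitudes under unknown meter noise of any level

Claude

*Autonomous unpublished manuscript*

**Abstract**—We study how to reconstruct a radial power distribution feeder from voltage magnitude readings whose errors have unknown, unequal and arbitrarily large variances. We use the linearized grid model, with demands and errors that are uncorrelated across buses. If the lines share one inductance/resistance ratio, the covariance of the readings determines every feeder with at least four buses, for all values of its parameters. With unequal ratios and nonnegatively correlated active and reactive demands, it determines the feeder up to the wiring inside terminal subtrees of at most four buses. In the first case we also find the optimal number of samples, assuming bounded degrees and parameters, independent sub-Gaussian samples, and no lateral at the first two buses. For $n$ buses and error variances at most $\nu$, it is of order $(1+\nu)^2\log n$, and a polynomial time algorithm attains it.

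## I. INTRODUCTION

Reconfiguring a distribution feeder, or coordinating the generators connected to it, requires a map of its lines. Operators often lack a reliable one, while smart meters already record voltage magnitudes at many buses. It is natural to try to draw the map from these records.

Bolognani, Bof, Michelotti, Muraro and Schenato [1] showed that this can be done with exact meters. They consider a linearized radial grid with a uniform inductance/resistance ratio and uncorrelated demands. Their main result, Proposition 7, states that the negative entries of the voltage concentration matrix are precisely the lines.

This sign pattern does not survive large measurement errors. If $\Lambda$ is the voltage covariance of a feeder and every error has variance $\nu$, then
$$(\Lambda+\nu I)^{-1}=\nu^{-1}I-\nu^{-2}\Lambda+O(\nu^{-3}).$$
All entries of $\Lambda$ are positive, so for large $\nu$ every pair of buses looks like a line. Indeed, the simulations in [1] succeed below a noise threshold, and a formal analysis of the algorithm is left open there.

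Deka, Backhaus and Chertkov [2], [3] allowed unequal ratios. Their method in [3] computes a minimum spanning tree on the variances of voltage differences. Errors of equal or known variance do not bias it, but an interior bus with a sufficiently poor meter is turned into a leaf. Deka, Talukdar, Chertkov and Salapaka [4] extended the sign rule to triangle-free grids with phasor data, with guarantees for sufficiently small noise. A bound of $O(n\log n)$ samples is given in [5] for a different setting, in which both voltages and injections are measured at the leaves. The field is surveyed in [6].

General results on graphical models with unknown noise are discouraging. A tree-structured Gaussian model is determined only up to exchanges of leaves with their neighbors [7]. In the extension [8], the edges inside 2-connected components remain undetermined. The Markov graph of the voltages is the square of the feeder, which is a single such component.

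We show that the physics of the feeder removes the noise threshold.

- **Identifiability.** In the model of [1], the topology of any feeder with at least four buses is determined whatever the error variances are (Theorem 5). No degree bound or genericity is needed, and three buses do not suffice. For the unequal ratios of [3], the same holds outside terminal subtrees of at most four buses.
- **Number of samples.** In the model of [1], and under the bounds and the condition on the first two buses in Assumption 6, order $(1+\nu)^2\log(n/\delta)$ samples suffice for error probability $\delta$, at any depth of the feeder (Theorem 10). No method improves on this order, even if the error variances are equal and known (Theorem 11).

To our knowledge, neither guarantee was available before. Meshed grids are not treated.

Section II fixes the notation and Section III describes the model. Section IV proves identifiability and derives the algorithm. Section V bounds the number of samples from above and from below.

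## II. MATHEMATICAL PRELIMINARIES AND NOTATION

Let $\mathcal G$ be a tree on $\{0,1,\dots,n\}$, rooted at $0$. For a node $v$, let $\pi(v)$ be its parent, $\mathcal D(v)$ the set of its strict descendants, and $\mathcal S(v)=\mathcal D(v)\cup\{v\}$. The set $\mathcal N[v]$ consists of $v$ and its neighbors. The *branches* of $v$ are the sets $\mathcal S(c)$, where $c$ is a child of $v$, and $c$ is the *top* of its branch.

Let $y$ be a centered random vector with $n\ge2$ entries, called readings. A *form* is a linear combination of readings. For forms $a,b$ we write $\langle a,b\rangle=\operatorname{Cov}(a,b)$ and $\|a\|^2=\operatorname{Var}(a)$.

Suppose that $N$ independent samples of $y$ are observed, up to an unknown constant offset. We split them into disjoint pairs and divide the difference of each pair by $\sqrt2$. The empirical second moments of these differences are denoted by $\langle a,b\rangle_N$ and $\|a\|_N^2$.

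**Lemma 1:** Suppose that every form $a$ of positive variance satisfies
$$\mathbb E\exp\big(a^2/(\kappa^2\|a\|^2)\big)\le2. \tag{1}$$
Let $0<\varepsilon\le1/2$ and $0<\delta<1$. If $N\ge C(\kappa,m)\,\varepsilon^{-2}\log(n/\delta)$, then with probability at least $1-\delta$,
$$|\langle a,b\rangle_N-\langle a,b\rangle|\le\varepsilon\|a\|\|b\| \tag{2}$$
simultaneously for all forms $a,b$ that together involve at most $m$ readings.

*Proof:* Take $N'$ independent, centered, isotropic vectors in $\mathbb R^m$ with sub-Gaussian norm at most $K$. By [9, Theorem 4.6.1], with probability at least $1-2e^{-u^2}$ their empirical second moment matrix is within $K^2\max(t,t^2)$ of the identity in operator norm, where $t=C(\sqrt m+u)/\sqrt{N'}$. Apply this to each set of $\min(m,n)$ readings after whitening, and take a union bound over the at most $n^m$ sets. ∎

Since (2) is uniform, it applies to forms chosen from the data. It also implies $\frac12\|a\|^2\le\|a\|_N^2\le\frac32\|a\|^2$, so its right side is at most $2\varepsilon\|a\|_N\|b\|_N$.

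## III. GRID MODEL

The grid is a tree $\mathcal G$ whose root is the point of common coupling (PCC), held at the nominal voltage $U_N$. The other $n$ nodes are the buses. We consider a single *feeder*: the PCC has one child, called the *head*. The line from $\pi(v)$ to $v$ has impedance of magnitude $z_v>0$ and angle $\theta_v$.

Let $p_v$, $q_v$ and $x_v$ be the deviations from their means of the active injection, the reactive injection and the voltage magnitude at $v$. We adopt the usual linearization [1, Lemma 4], [6, Section II], in which $x_0=0$ and
$$d_v:=x_v-x_{\pi(v)}=\frac{z_v}{U_N}\sum_{u\in\mathcal S(v)}(p_u\cos\theta_v+q_u\sin\theta_v). \tag{3}$$
The centered reading at bus $v$ is $y_v=x_v+e_v$, and we put $y_0=0$.

**Assumption 2:** All signals have finite variance. Injections at different buses are uncorrelated. The errors $e_v$ are uncorrelated with each other and with the injections, and their variances $\nu_v\ge0$ are unknown.

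With $\Lambda=\operatorname{Cov}(x)$, the readings have covariance
$$\Omega=\Lambda+\operatorname{diag}(\nu_v).$$

**Assumption 3:** One of the following holds.

- **(U)** All the angles equal $\theta$, and each $s_u=(p_u\cos\theta+q_u\sin\theta)/U_N$ has variance $\sigma_u>0$.
- **(P)** The angles are arbitrary in $(0,\pi/2)$, and at every bus $\operatorname{Var}(p_u)>0$ and $\operatorname{Cov}(p_u,q_u)\ge0$.

Case (U) is the setting of [1], and case (P) is that of [3]. In both cases, (3) gives
$$\operatorname{Cov}(d_h,d_k)\ \begin{cases}>0&\text{if }h\in\mathcal S(k)\text{ or }k\in\mathcal S(h),\\=0&\text{otherwise.}\end{cases} \tag{4}$$
If several feeders leave the PCC, two buses lie on the same one exactly when $\Omega_{hk}>0$. Identifiability can therefore be studied one feeder at a time.

In case (U) we have $x=Xs$, where $X_{hk}$ is the sum of the $z_v$ over the lines shared by the paths from the PCC to $h$ and to $k$. Put
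$$S_v=\sum_{u\in\mathcal S(v)}\sigma_u,\qquad \mu_v=\operatorname{Cov}\Big(x_v,\sum_us_u\Big).$$
Then $\mu_v-\mu_{\pi(v)}=z_vS_v$, so $\mu$ increases strictly away from the PCC.

## IV. IDENTIFICATION ALGORITHM

We first determ what the exact covariance reveals, and then build tests that work with few samples. For $h,k\in\mathcal D(v)$, define
$$C^v_{hk}=\operatorname{Cov}(x_h-x_v,\,x_k-x_v)=\Lambda_{hk}-\Lambda_{hv}-\Lambda_{kv}+\Lambda_{vv}. \tag{5}$$
In particular, $C^0=\Lambda$. Orthogonality and monotonicity properties like (a) and (b) below are the basis of [2], [3].

**Lemma 4:** Under Assumptions 2 and 3, the following hold.

(a) $C^v_{hk}>0$ if $h,k$ lie in the same branch of $v$, and $C^v_{hk}=0$ otherwise.

(b) If $h,k$ lie in the same branch of $v$ and $h'\in\mathcal D(h)$, then $C^v_{h'k}>C^v_{hk}$.

(c) In case (U), if $c$ is a child of $v$ and $k\in\mathcal S(c)$, then $C^v_{ck}=z_c(\mu_k-\mu_v)$.

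*Proof:* Expand each voltage difference as a sum of drops and use (4). This gives (a). In (b), the difference is a sum of nonnegative terms that includes $\operatorname{Cov}(d_{h'},d_c)>0$, where $c$ is the top of the branch. For (c), observe that $d_c=z_c\sum_{u\in\mathcal S(c)}s_u$ and that $x_k-x_v$ depends only on the injections in $\mathcal S(c)$. ∎

**Theorem 5:** Let $\mathcal G,\mathcal G'$ be feeders on the same $n\ge4$ buses. Let each have its own impedances, demand statistics and error variances, satisfying Assumptions 2 and 3. Suppose that they give the same $\Omega$.

(a) If both are in case (U), then $\mathcal G=\mathcal G'$.

(b) In every case, $\mathcal G'$ is obtained from $\mathcal G$ by rewiring the interior of some disjoint subtrees $\mathcal S(v)$ of at most four buses, each of which keeps its top.

*Proof:* Primes refer to $\mathcal G'$. The matrices $\Lambda$ and $\Lambda'$ agree off the diagonal.

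*The head.* Suppose that the heads $h,h'$ differ, and let $k$ be a third bus. Lemma 4(b), applied to $C^0$, gives $\Lambda_{h'k}>\Lambda_{hk}$ in $\mathcal G$ and the opposite inequality in $\mathcal G'$. So the head is common, and we call it bus $1$.

*One step down.* Let the bus $v$ have the same set $\mathcal D$ of descendants in both feeders, and put $\tau=\Lambda_{vv}-\Lambda'_{vv}$. By (5),
$$C^v_{hk}=C'^v_{hk}+\tau\qquad(h,k\in\mathcal D,\ h\ne k). \tag{6}$$
If $\tau=0$, the branches of $v$ agree by Lemma 4(a). Whenever the branches agree, so do their tops, because the top is the unique minimizer of $\Lambda_{hv}$ over its branch.

If $\tau\neq0$, we may assume by symmetry that $\tau>0$. All entries of $C^v$ are then positive, so $v$ has a single child $c$ in $\mathcal G$.

Suppose moreover that the branches differ, so that $v$ has several branches in $\mathcal G'$. For distinct $h,k\in\mathcal D\setminus\{c\}$ we have $C^v_{hk}>C^v_{ck}\ge\tau$, and hence $C'^v_{hk}>0$. Therefore
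$$\text{the branches in }\mathcal G'\text{ are }\{c\}\text{ and }\mathcal D\setminus\{c\},\quad\text{and}\quad C^v_{ck}=\tau\ \text{ for all }k\in\mathcal D\setminus\{c\}. \tag{7}$$

*Proof of (b).* We show that (7) is impossible when $|\mathcal D|\ge4$. By Lemma 4(b), the constancy of $C^v_{ck}$ forces every bus of $\mathcal D\setminus\{c\}$ to be a child of $c$ in $\mathcal G$. For two distinct such buses $C^c_{hk}=0$, and so
$$C^v_{hk}=C^v_{ch}+C^v_{ck}-C^v_{cc}=2\tau-C^v_{cc}.$$
By (6), $C'^v$ is then constant off the diagonal on a branch with at least three buses. This contradicts Lemma 4(b). Starting from the head, children and branches therefore agree until we reach buses with at most three descendants.

*Proof of (a).* Replacing $(z,\sigma)$ by $(tz,\sigma/t^2)$ preserves $\Lambda$, so we may take $z_1=z_1'=1$. Lemma 4(c) at the PCC gives $\mu_k=\Lambda_{1k}$ for all $k$. Thus $\mu_k=\mu'_k$ for $k\ne1$, and $\mu_1-\mu_1'=\tau$, where $\tau$ now refers to $v=1$.

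First let $\tau>0$, and let $c$ be the only child of the head in $\mathcal G$. If (7) held, Lemma 4(c) would make $\mu$ constant on $\mathcal D\setminus\{c\}$. This is impossible, since that set is a branch of $\mathcal G'$ with $n-2\ge2$ buses. So $c$ is the only child in both feeders, and (6) reads
$$z_c(\mu_k-\mu_1)=z'_c(\mu_k-\mu_1+\tau)+\tau\qquad(k\in\mathcal D\setminus\{c\}).$$
Two different values of $\mu_k$ would give $z_c=z_c'$ and then $(z'_c+1)\tau=0$, a contradiction. Hence these $\mu_k$ are all equal. Every such $k$ is then a child of $c$ in both feeders, and $\mathcal G=\mathcal G'$. The case $\tau<0$ is symmetric.

Now let $\tau=0$, so that $\mu=\mu'$. Suppose that a bus $v$ has the same descendants in both feeders and that $\Lambda_{vv}=\Lambda'_{vv}$, as is true for the head. Its branches and children then agree. Let $c$ be a child that has a descendant $k$. Lemma 4(c) gives
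$$z_c=\frac{C^v_{ck}}{\mu_k-\mu_v}=z'_c,\qquad C^v_{cc}=z_c(\mu_c-\mu_v)=C'^v_{cc}.$$
By (5), $\Lambda_{cc}=\Lambda'_{cc}$. Induction down the tree gives $\mathcal G=\mathcal G'$. ∎

Part (a) fails for $n=3$. The path $0$–$1$–$2$–$3$ with $z=(1,1,1)$ and $\sigma=(4,1,1)$ has $(\Lambda_{12},\Lambda_{13},\Lambda_{23})=(8,9,14)$. So does the feeder in which $2$ and $3$ are both children of $1$, with $z=(1,5,6)$ and $\sigma=(1,1,1)$. Suitable error variances make the diagonals equal too.

The proof above compares entries of $\Lambda$, which grow with $n$, at a precision that does not. To use few samples, we need forms in which the large power flows cancel.

**Assumption 6:** Assumption 2 and case (U) hold, and $n\ge4$. The head and its child each have exactly one child. For known numbers $\Delta\ge3$, $\kappa\ge3$ and $\nu\ge0$,
$$\deg(v)\le\Delta,\qquad \kappa^{-1}\le z_v,\sigma_v\le\kappa,\qquad \nu_v\le\nu .$$
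The samples are independent and identically distributed, and satisfy (1).

The identity of the first buses is not given. Up to a power of $\kappa$, the number $\nu$ measures the noise against the variance of the drop on a terminal line.

Put $H=1+\nu$. From now on, $\lesssim$, $\gtrsim$ and $O(\cdot)$ hide positive constants that depend only on $\Delta$ and $\kappa$.

The *sensitivity* of a form $a=\sum_ka_ky_k$ to the injection at $u$ is $\psi_a(u)=\sum_ka_kX_{ku}$. We have
$$\langle a,b\rangle=\sum_u\sigma_u\psi_a(u)\psi_b(u)+\sum_k\nu_ka_kb_k. \tag{8}$$
The errors thus disappear from the covariance of two forms with no reading in common. Two more facts follow from the definition of $X$.

- **(F1)** A form with no reading in $\mathcal D(v)$ has constant sensitivity on $\mathcal S(v)$.
- **(F2)** A form in the readings of $\mathcal S(v)$ whose coefficients sum to zero has zero sensitivity outside $\mathcal D(v)$.

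For a bus $u$, let $w_{uk}$ be the reciprocal impedance magnitude of the line to its neighbor $k$, and put
$$B_u=\sum_{k\sim u}w_{uk}(y_u-y_k).$$
By (3), $B_u$ has sensitivity $1$ at $u$ and $0$ elsewhere. For adjacent buses $u,a$, put
$$B_{u|a}=B_u+t_{ua}B_a,\qquad t_{ua}=\frac{w_{ua}}{\sum_{k\sim a}w_{ak}}\in\Big[\frac1{\Delta\kappa^2},1\Big].$$
The reading $y_a$ cancels in $B_{u|a}$. This form involves fewer than $2\Delta$ readings. Its sensitivity is $1$ at $u$, $t_{ua}$ at $a$, and $0$ elsewhere. By (8), all these forms have norm $O(\sqrt H)$, whatever the size of the feeder.

Fix $R=C_1\sqrt H$, with $C_1=C_1(\Delta,\kappa)$ large enough for the following to hold on every feeder satisfying Assumption 6:

- the forms $\kappa B_u$ and $B_{u|a}/t_{ua}$ have norm at most $R/2$;
- the first three buses satisfy $\|y_h\|^2\le nR^2/4$.

The second requirement can be met because these buses have $\|y_h\|^2\le9\kappa^3n+\nu$. Finally, put $\varepsilon=\eta/H$, where $\eta=\eta(\Delta,\kappa)\le1/2$ is a sufficiently small positive constant.

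**Algorithm**

1\) *Find the first two buses.* Let $\mathcal C$ be the set of buses with $\|y_h\|_N^2\le nR^2$. For distinct $h,k\in\mathcal C$, say that $k$ precedes $h$ if $\langle y_h-y_k,y_l\rangle_N>0$ for all $l\in\mathcal C\setminus\{h,k\}$. The head is the element that precedes all the others. Its child $v$ is the element that precedes all the remaining ones. Let $\mathcal D(v)$ consist of the other $n-2$ buses.

2\) *Find the branches of $v$.* Let $g=\pi(v)$. Call an ordered pair of distinct buses $h,k\in\mathcal D(v)$ *separable* if there is a form $\alpha$ in the readings of $\mathcal N[g]$, with coefficient $1$ on $y_v$, such that $\|\alpha\|_N\le R$ and
$$|\langle\alpha,y_k-y_h\rangle_N|\le2\varepsilon R\,\|y_k-y_h\|_N, \tag{9}$$
$$|\langle y_h-y_v,\ y_k-y_v+\alpha\rangle_N|\le2\varepsilon\|y_h-y_v\|_N\big(\|y_k-y_v\|_N+R\big). \tag{10}$$
Link every pair that is not separable, and let $\mathcal B_1,\dots,\mathcal B_r$ be the connected components.

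3\) *Find the children of $v$.* Call a tuple $(a_1,\dots,a_r)$ with $a_i\in\mathcal B_i$ *admissible* if there is a form
$$A=\sum_i\rho_iy_{a_i}+A_0,\qquad \kappa^{-1}\le\rho_i\le\kappa,$$
with $A_0$ a form in the readings of $\mathcal N[g]\setminus\{v\}$, that meets three conditions. First, $\|A\|_N\le R$. Second,
$$|\langle A,J\rangle_N|\le2\varepsilon R\|J\|_N \tag{11}$$
for every form $J$ in at most $2\Delta$ readings of $\mathcal S(v)\setminus\{a_1,\dots,a_r\}$ whose coefficients sum to zero. Third, for every branch with exactly two buses, $\mathcal B_i=\{a_i,k\}$,
$$\langle A-\rho_i(y_{a_i}-y_v),\ y_k-y_{a_i}\rangle_N\le0. \tag{12}$$
Take an admissible tuple as the children of $v$, and put $\mathcal D(a_i)=\mathcal B_i\setminus\{a_i\}$.

4\) Repeat steps 2–4 at every child that has descendants.

The algorithm stops with failure if a required object does not exist or if $r\ge\Delta$.

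The forms $\alpha$ and $A$ are searched for, so no impedance has to be known. Only combinatorial information passes from one level of the tree to the next, which is why estimation errors do not accumulate. Removing a noise bias by correlating disjoint sets of readings is the classical method of instrumental variables [10].

In the next three lemmas, we suppose that Assumption 6 holds and that (2) holds with $m=4\Delta$. This covers every pair of forms used above. In Lemmas 8 and 9, we also suppose that $g\neq0$ and that $\mathcal N[g]$ and $\mathcal D(v)$ have been found correctly.

**Lemma 7:** Step 1 is correct.

*Proof:* Name the first three buses $1,2,3$. They belong to $\mathcal C$, and every $h\in\mathcal C$ has $\|y_h\|^2\lesssim nH$. Let $k\in\{1,2\}$, $h\in\mathcal C\cap\mathcal D(k)$ and $l\in\mathcal C\setminus\{h,k\}$. By (4),
$$\langle y_h-y_k,y_l\rangle\ge\operatorname{Cov}(d_{k+1},d_1)=z_1z_{k+1}S_{k+1}\gtrsim n .$$
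The estimation error is $O(\varepsilon nH)=O(\eta n)$, so $k$ precedes $h$ when $\eta$ is small. Since $|\mathcal C|\ge3$, two buses cannot precede each other. ∎

**Lemma 8:** Step 2 returns the branches of $v$.

*Proof:* By (F1), any candidate $\alpha$ has a constant sensitivity $\psi$ on $\mathcal S(v)$. The reading $y_v$ cancels in $y_k-y_v+\alpha$. Hence (8) and (F2) give
$$\langle\alpha,y_k-y_h\rangle=\psi(\mu_k-\mu_h), \tag{13}$$
$$\langle y_h-y_v,\ y_k-y_v+\alpha\rangle=C^v_{hk}+\psi(\mu_h-\mu_v). \tag{14}$$

*Buses in different branches are separable.* Take $\alpha=-z_vB_g$. It has coefficient $1$ on $y_v$, it satisfies $\|\alpha\|_N\le R$, and it has $\psi=0$. Both (13) and (14) vanish, so (2) gives (9) and (10).

*If $h=\pi(k)$, the pair is not separable.* Suppose that some $\alpha$ meets the conditions, so that $\|\alpha\|\lesssim\sqrt H$. From (2), (9) and (13),
$$|\psi|z_kS_k\lesssim\varepsilon\sqrt{H(S_k+H)}\lesssim\varepsilon H S_k,$$
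where we used $S_k\gtrsim1$ and $H\ge1$. Thus $|\psi|\lesssim\eta$.

Put $D=C^v_{hh}$. By (4), $D\ge\sum_u z_u^2S_u$, where the sum runs over the lines from $v$ to $h$. Consequently
$$D\gtrsim\mu_h-\mu_v\qquad\text{and}\qquad D\gtrsim S_k\gtrsim1 .$$
By Lemma 4(b), $C^v_{hk}\ge D$. So the value of (14) is at least $(1-O(\eta))D$.

On the other hand, $\|y_h-y_v\|^2$, $\|y_k-y_v\|^2$ and $R^2$ are all $O(D+H)$, and hence $O(DH)$. By (2) and (10), the value of (14) is $O(\eta D)$. For small $\eta$ this is a contradiction.

Every line inside a branch is therefore linked, and no link joins two different branches. ∎

**Lemma 9:** The children of $v$ form the only admissible tuple.

*Proof:* *The children are admissible.* Take $A=-B_{g|v}/t_{gv}$. It does not involve $y_v$, its coefficient on a child $a_i$ is $\rho_i=1/z_{a_i}$, and $\|A\|_N\le R$. Its sensitivity vanishes on $\mathcal D(v)$. By (8) and (F2), $\langle A,J\rangle=0$ for every form $J$ allowed in (11), and (11) follows from (2).

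On a branch $\{a_i,k\}$, the form $A-\rho_i(y_{a_i}-y_v)$ has sensitivity $-1$ and uses no reading. The exact covariance in (12) is therefore $-z_k\sigma_k\le-\kappa^{-2}$. Both forms in (12) have norm $O(\sqrt H)$, so the estimation error is $O(\eta)$ and (12) holds.

*No other tuple is admissible.* Let $A$ witness the admissibility of a tuple in which some $a=a_i$ is not the top of $\mathcal B_i$. Then $b=\pi(a)$ lies in $\mathcal B_i$. Writing $\psi=\psi_A$, we have
$$\psi(u)=\psi(v)+\rho_i(X_{au}-X_{vv})\qquad(u\in\mathcal B_i). \tag{15}$$
In particular, $\gamma:=\psi(a)-\psi(b)=\rho_iz_a\ge\kappa^{-2}$.

By (2), (8) and (11), every allowed form $J$ of norm $O(\sqrt H)$ satisfies
$$\sum_u\sigma_u\psi(u)\psi_J(u)=O(\eta). \tag{16}$$
The three forms used below have coefficients that sum to zero and involve only readings in $(\mathcal B_i\cup\{v\})\setminus\{a\}$. They are therefore allowed.

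With $J=B_{b|a}$, (16) reads $\sigma_b\psi(b)+t_{ba}\sigma_a\psi(a)=O(\eta)$. Hence
$$\psi(a)=\frac{\sigma_b\gamma+O(\eta)}{\sigma_b+t_{ba}\sigma_a}\gtrsim1,\qquad -\psi(b)=\frac{t_{ba}\sigma_a\gamma+O(\eta)}{\sigma_b+t_{ba}\sigma_a}\gtrsim1. \tag{17}$$
There are now three possibilities.

- *The bus $a$ has a child $a'$.* By (15), $\psi(a')=\psi(a)$. Taking $J=B_{a'|a}$ gives $\psi(a)=O(\eta)$, contrary to (17).

- *The bus $b$ has a neighbor $b'\neq a$ in $\mathcal B_i$.* By (15), $\psi(b')\le\psi(b)$. Taking $J=B_{b'}$ gives $\psi(b')=O(\eta)$, contrary to (17).

- *The branch is $\{b,a\}$.* The form $A-\rho_i(y_a-y_v)$ uses no reading of the branch, and its sensitivity there is $\psi(v)<\psi(b)$. The exact covariance in (12) is
$$\psi(v)(\mu_b-\mu_a)=-\psi(v)z_a\sigma_a\gtrsim1 .$$
Both forms have norm $O(\sqrt H)$, so the estimation error is $O(\eta)$ and (12) fails. ∎

## V. PERFORMANCE

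We assess the algorithm by bounding its error probability, and then compare it with every other method.

**Theorem 10:** Under Assumption 6, for $0<\delta<1$, the algorithm returns $\mathcal G$ with probability at least $1-\delta$ whenever
$$N\ge C(\Delta,\kappa)\,(1+\nu)^2\log(n/\delta).$$
For fixed $\Delta$ it runs in polynomial time.

*Proof:* Lemma 1, with $m=4\Delta$ and $\varepsilon=\eta/H$, gives (2) with the required probability. By Lemma 7, step 1 then finds the second bus $v$, the set $\mathcal D(v)$, and the neighbors of the head. By Lemmas 8 and 9, processing a bus gives its neighbors and the descendants of each of its children. This is exactly the input needed at the children, so correctness follows by induction.

For a fixed set of readings, condition (11) says that the empirical projection of $A$ onto a fixed subspace has norm at most $2\varepsilon R$. This is a convex quadratic constraint on the coefficients of $A$. All the other conditions are linear or convex quadratic. The algorithm therefore solves $n^{O(\Delta)}$ feasibility problems, each with $n^{O(\Delta)}$ constraints and at most $2\Delta$ unknowns. Systems of polynomial inequalities in a fixed number of unknowns can be decided in polynomial time [11]. ∎

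**Theorem 11:** Let $n\ge18$ and $0<\delta\le1/8$. Suppose that a method recovers every feeder satisfying Assumption 6 with probability at least $1-\delta$ from $N$ samples. Then
$$N\ge c\,(1+\nu)^2\log(n/\delta)$$
for an absolute constant $c>0$. This remains true if all signals are Gaussian and every error variance is known to equal $\nu$.

*Proof:* Let $M=\lfloor(n-2)/4\rfloor\ge4$. Start from a path of $n-3M\ge M+2$ buses. To each of its buses $3,\dots,M+2$, attach a lateral that is a path of three buses. Call this feeder $\mathcal G_0$, and take $z_v=\sigma_v=1$, $\nu_v=\nu$ and Gaussian signals.

For $1\le\ell\le M$, let $u$–$i$–$j$ be the $\ell$-th lateral, with top $u$. Obtain $\mathcal G_\ell$ by making both $i$ and $j$ children of $u$, with $z_i=2$ and $z_j=3$. All these feeders satisfy Assumption 6.

The voltages outside $\{i,j\}$ are unchanged, and they depend on $s_i,s_j$ only through $s_i+s_j$. The pair $(x_i-x_u,\,x_j-x_u)$ changes from $(s_i+s_j,\,s_i+2s_j)$ to $(2s_i,\,3s_j)$. In both cases its covariance with $s_i+s_j$ is $(2,3)$. So $E=\Omega_\ell-\Omega_0$ vanishes outside the block indexed by $i,j$, where it equals
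$$\begin{pmatrix}4&0\\0&9\end{pmatrix}-\begin{pmatrix}2&3\\3&5\end{pmatrix}.$$
Thus $\|E\|_F^2=38$.

In each of these feeders $\Lambda=X^2$. The matrix $X^{-1}$ is a grounded Laplacian with degrees at most $3$ and weights at most $1$, so its norm is at most $6$. Hence every $\Omega_\ell$, including $\Omega_0$, has smallest eigenvalue at least $\nu+1/36\ge H/36$. The two Kullback–Leibler divergences between the laws of one sample under $\mathcal G_0$ and $\mathcal G_\ell$ add up to
$$\tfrac12\operatorname{tr}(\Omega_0^{-1}E\,\Omega_\ell^{-1}E)\le k_0/H^2,\qquad k_0=19\cdot36^2 .$$

We use two standard testing inequalities [12, Chapter 2]. By Fano's inequality, if $M$ laws are within divergence $K$ of a common law and can be told apart with error at most $\delta$, then $K\ge(1-\delta)\log M-\log2$. By the Bretagnolle–Huber inequality, if two laws at divergence $K$ can be told apart with error at most $\delta$, then $K\ge\log(1/(4\delta))$. With $K=Nk_0/H^2$, they give
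$$Nk_0/H^2\ge\max\big\{\tfrac38\log M,\ \tfrac13\log(1/\delta)\big\}.$$
Since $\log M$ is at least an absolute multiple of $\log n$, the claim follows. ∎

## VI. CONCLUSIONS

In the linearized model of [1], meter errors that are uncorrelated with each other and with the demands never hide the topology of a feeder with at least four buses. The noise threshold belongs to the sign rule, and the data themselves have none. Under Assumption 6, noise multiplies the optimal number of samples by a factor of order $(1+\nu)^2$. Not knowing the accuracy of the individual meters costs at most a constant.

The constants in Theorem 10 have not been optimized, and the exponent of the running time grows with the degree. We have not removed the condition on the first two buses from that theorem, although Theorem 5 does not need it. For unequal inductance/resistance ratios, we have proved identifiability only up to small terminal subtrees, with no bound on the number of samples. Meshed grids and the nonlinear power flow equations remain outside the analysis.
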